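\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\DTV}{D_{TV}}
\newcommand{\DW}{D_{W_1}}

\begin{document}
\pagestyle{plain}
\title{Discretized Ancestral Sampling at the\\ Optimal Super-Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De la Fuente, Singh and Ball\'e sample from a circular density with $N$ frequency terms by drawing one of $K$ ancestors and adding B-spline noise. They bound the total variation and Wasserstein--1 errors by $\bigO(N^3/K^2)$. We show that placing spline knots at the angles of the complex zeros of the density reduces the total variation error to $(N/K)^{(1+o(1))K/N}$ as $K/N\to\infty$, and that no choice of knots, weights and spline order does better. Hence $(1+o(1))N\log(1/\epsilon)/\log\log(1/\epsilon)$ ancestors are necessary and sufficient for accuracy $\epsilon$. For each fixed order $n$, the optimal errors are $\Theta(N^n/K^n)$ in total variation and $\Theta(N^n/K^{n+1})$ in circular Wasserstein distance. On the original uniform grid, a three-point correction of the weights gives $\bigO(N^3/K^3)$ and $\bigO(N^3/K^4)$ with no additional density evaluations. These two rates are optimal among fixed kernels of bounded support.
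\end{abstract}

\section{Introduction}

A fitted density model is of most use when it is also cheap to sample from. For the Fourier Basis Density Model (FBM)~\cite{fbm}, whose densities are non-negative trigonometric polynomials of degree $N$, De la Fuente, Singh and Ball\'e~\cite{daas} proposed Discretized Approximate Ancestral Sampling (DAAS). It selects one of $K$ grid points with probability proportional to the density $p$, and perturbs it by a sum of $n$ uniform variables. For $n=2$, their main theorem bounds the distance between $p$ and the sampled density $q$ by $\bigO(K^{-2})$. Explicitly, their proof gives
\begin{equation}\label{eq:old}
\DTV(p,q)\le \frac{\pi^2N(N+1)(2N+1)}{12K^2},
\end{equation}
and twice this value for the Wasserstein--1 distance.

In signal processing, one would obtain a higher order by using a smoother spline and prefiltering its coefficients. For a sampler, however, the coefficients are probabilities, and prefiltering makes them negative near the zeros of $p$. Without prefiltering, the quadratic spline performed worse than the linear one in the experiments of~\cite{daas}.

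We determine the cost of this sign constraint. On a uniform grid, it limits the total variation error to third order. If the knots may move, it costs about $n$ knots per zero, after which the full order $n$ is available. There are at most $N$ zeros to pay for, so $n$ can grow almost to $K/N$, and the error then decays faster than exponentially. The resulting sampler still uses one table lookup and $n$ uniform variables per sample, and it never rejects.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model and the class of samplers. Section~\ref{sec:method} presents our methods with their upper and lower bounds, which Section~\ref{sec:eval} compares with \eqref{eq:old}. Proofs are in the appendices.

\section{Related work}\label{sec:related}

Several lines of work bear on the approximation of a density by a finite mixture that is easy to sample.

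\textbf{Rejection and Inversion.} Rejection sampling is exact, and good envelopes and squeezes make it fast on average~\cite{devroye}. It needs access to the density while sampling, and its number of trials is unbounded. Numerical inversion~\cite{olver} solves an equation for each sample. Neither method is an ancestral sampler of the kind studied here, and our lower bounds do not concern them.

\textbf{Non-negative Splines.} Non-negative splines approximate non-negative functions to the full order~\cite{beatson}, but their B-spline coefficients can be negative. De Boor and Daniel~\cite{dbd} showed that requiring non-negative coefficients may leave a uniform error of order $h^2$ on a mesh of size $h$, whatever the degree. Our lower bound on uniform grids is an integrated counterpart of this obstruction. The matching upper bound combines the classical cubic prefilter with the idea of flux limiting, due to Boris and Book~\cite{fct}.

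\textbf{Bernstein Coefficients.} Lorentz~\cite{lorentz} studied approximation by polynomials with non-negative Bernstein coefficients on a fixed interval. Kirby and Shapero~\cite{kirby} use such polynomials piecewise. They note in an example that subdivision removes a negative coefficient, and leave the approximation power open. The one-circle theorem of real root isolation~\cite{km} says that the Bernstein coefficients of a polynomial do not change sign if the disc over the interval contains no root. Proposition~\ref{prop:sign} extends this quantitatively to Taylor polynomials of entire functions.

The closest work is~\cite{daas}, from which we take the problem and the use of B-splines as conditionals. We know of no published improvement of its theorem.

\section{Fourier Basis Density Model and spline samplers}\label{sec:model}

We work on the circle $\mathbb R/2\mathbb Z$. An FBM density with $N\ge1$ frequency terms has the form
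\[
p(x)\propto|A(x)|^2,\qquad A(x)=\sum_{k=0}^N a_ke^{-\pi ikx}.
\]
It extends to an entire function proportional to $A(z)\overline{A(\bar z)}$. If $p(z)=0$, then $e^{-\pi iz}$ or $e^{-\pi i\bar z}$ is a root of $\sum_k a_k\zeta^k$. The real parts of the zeros of $p$ therefore take at most $N$ values modulo $2$, which we call the \emph{root angles}. We write
\[
\rho=K/N,\quad \sigma=\pi N,\quad h=2/K,\quad \theta=\sigma h=2\pi/\rho .
\]
Bernstein's inequality~\cite{dl} states that $\|f'\|_1\le\sigma\|f\|_1$ for trigonometric polynomials of degree at most $N$ and period $2$. In particular,
\begin{equation}\label{eq:bern}
\|p^{(k)}\|_1\le\sigma^k .
\end{equation}

We measure errors by $\DTV(p,q)=\frac12\|p-q\|_1$ and by the Wasserstein--1 distance $\DW$ on the circle. The latter equals $\|p-q\|_W$, where $\|\phi\|_W$ is the least $L^1$ norm of a primitive of $\phi$. The Wasserstein distance in~\cite{daas} is that of the interval $[-1,1]$. It lies between $\DW$ and $2\DTV$.

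The B-spline $M(\cdot\mid t_0,\dots,t_n)$ of order $n$, with knots $t_0\le\dots\le t_n$ and $t_0<t_n$, is the density of $\sum_i\lambda_it_i$ for $\lambda$ uniform on the probability simplex~\cite{cs}. A \emph{spline sampler} of order $n$ with $K$ ancestors consists of a non-decreasing sequence $(t_k)_{k\in\mathbb Z}$, with $t_{k+K}=t_k+2$ and $t_k<t_{k+n}$, and a probability vector $v$. Its density is
\[
q(x)=\sum_{k=0}^{K-1}v[k]\,M(x\mid t_k,\dots,t_{k+n}),
\]
wrapped onto the circle. Knots are always counted with multiplicity.

A \emph{grid sampler} with kernel $w$, a probability density on $\mathbb R$, has the wrapped density
\[
q(x)=\sum_{k=0}^{K-1}\frac{v[k]}h\,w\Bigl(\frac{x-x_k}h\Bigr),\qquad x_k=-1+kh .
\]
Let $w_D$ be the density of a sum of $D+1$ independent uniform variables on $[-\frac12,\frac12]$. A grid sampler with kernel $w_D$ is a spline sampler of order $D+1$. DAAS is the grid sampler with weights $p[k]=h\,p(x_k)$, which sum to one for $K>2N$. With these weights, only the dependence on $N$ in \eqref{eq:old} can be improved.

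\begin{prop}\label{prop:daas}
Let $K>2N$. DAAS with kernel $w_1$ satisfies $\DTV(p,q)\le\pi^2N^2/(4K^2)$. For every kernel $w$ there is $c_w>0$ such that DAAS applied to
\[
p_*(x)=\sin^2(\pi Nx/2)
\]
has $\DTV(p_*,q)\ge c_wN^2/K^2$. The proof is in Appendix~\ref{app:daas}.
\end{prop}

\section{Root-Adapted Ancestral Sampling}\label{sec:method}

\begin{algorithm}[t]
\KwIn{FBM density $p$, order $n$, budget $K>Nn$, number of samples $S$.}
\KwOut{$S$ independent samples from $q\approx p$.}
cut the circle at the root angles of $p$\;
split the arcs into cells as in Step 1\;
compute the weights $v[I,j]$ from \eqref{eq:weights}\;
\For{$s\leftarrow1$ \KwTo $S$}{
draw $(I,j)\sim v$, where $I=[c-r,c+r]$\;
$u\leftarrow$ $j$-th smallest of $n$ uniforms on $[0,1]$\;
output $c+r(2u-1)$, wrapped to $[-1,1)$\;
}
\caption{Root-Adapted Ancestral Sampling}\label{alg:main}
\end{algorithm}

Fix an integer $n$ with $1\le n<\rho$. Algorithm~\ref{alg:main} has three steps.

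\subsection{Step 1: placing the knots}
Cut the circle at the root angles, or at $-1$ if there are none. Put $\ell=n/(K-Nn)$, and split each arc of length $L$ into $\lceil L/(2\ell)\rceil$ equal \emph{cells}. There are fewer than $N+1/\ell=K/n$ cells. Each has length at most $2\ell$ and no root angle in its interior. Every cell boundary becomes a knot of multiplicity $n$, so fewer than $K$ knots are used.

\subsection{Step 2: choosing the ancestor}
The \emph{Bernstein coefficients} $\beta_1,\dots,\beta_n$ of a polynomial $T$ of degree less than $n$ are defined by
\[
T(2u-1)=\sum_{j=1}^n\beta_j\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}.
\]
For a cell $I=[c-r,c+r]$, let $\beta_{I,j}$ be those of the Taylor polynomial of degree $n-1$ of $z\mapsto p(c+rz)$ at $0$. With $\beta^+=\max(\beta,0)$, we draw the ancestor $(I,j)$ with probability
\begin{equation}\label{eq:weights}
v[I,j]=\frac{\beta_{I,j}^+}{\sum_{i}\beta_{I,i}^+}\int_Ip(x)\,dx .
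\end{equation}
The denominator is positive because $p(c)>0$. The next result shows that discarding the negative coefficients costs little more than truncating the Taylor series, however the zeros of $p$ are clustered.

\begin{prop}\label{prop:sign}
Let $f$ be entire and real on $\mathbb R$, with $f(0)>0$ and no zero in $|z|<1$. For every $R\ge13$, the Bernstein coefficients of its Taylor polynomial of degree $n-1$ at $0$ satisfy
\[
\beta_j\ge-2\sqrt n\,(13/R)^n\max_{|z|\le R}|f(z)| .
\]
The proof is in Appendix~\ref{app:sign}.
\end{prop}

\subsection{Step 3: drawing from the conditional}
The $j$-th smallest of $n$ uniform variables has density $n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}$. This is the B-spline with $n+1-j$ knots at $0$ and $j$ knots at $1$. Mapping it onto $I$ makes Algorithm~\ref{alg:main} a spline sampler of order $n$.

\subsection{A variant on the uniform grid}
Root finding can be avoided at the price of a lower order. For $a,b\ge0$, let $\Gamma(a,b)$ be the point of $[-a/2,b/2]$ nearest to $(a-b)/6$. \emph{Flux-limited DAAS} is the grid sampler with kernel $w_3$ and weights
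\begin{equation}\label{eq:flux}
v[k]=p[k]+\Gamma(p[k],p[k-1])+\Gamma(p[k],p[k+1]).
\end{equation}
These are non-negative, and they sum to one because $\Gamma(a,b)=-\Gamma(b,a)$.

\subsection{Computational complexity}
We assume exact arithmetic. Algorithm~\ref{alg:main} needs the roots of one polynomial of degree at most $N$. Given these, each cell takes $\bigO(Nn+n^2)$ operations, for a total of $\bigO(K(N+n))$. With an alias table~\cite{walker}, each sample then takes $\bigO(n)$ operations in the worst case, as for DAAS of the same order. Flux-limited DAAS evaluates $p$ at the same $K$ points as DAAS, and produces $S$ samples in time $\bigO(K\log K+S)$.

\subsection{Bounds for the approximation error}

\begin{theorem}\label{thm:upper}
For every FBM density $p$ and all $n\ge1$ and $K>Nn$, Algorithm~\ref{alg:main} uses at most $K$ ancestors and satisfies
\begin{align}
\DTV(p,q)&\le3\sqrt n\,\Bigl(\frac{120N}{K-Nn}\Bigr)^n,\label{eq:tv}\\
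\DW(p,q)&\le\frac{2n}{K-Nn}\,\DTV(p,q).\label{eq:w}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. If $-1$ is also made a cell boundary, which adds at most $n$ ancestors, then \eqref{eq:tv} still holds and \eqref{eq:w} holds for the interval distance of~\cite{daas} as well.

The next theorem shows that the order $n$ is optimal, and that orders much larger than $K/N$ do not help.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $\rho=K/N\ge1$, and let $q$ be the density of any spline sampler of order $n$ with at most $K$ ancestors.
\begin{enumerate}
\item If $n\le\rho+3$, then $\DTV(p_*,q)\ge(c/\rho)^n$ and $N\DW(p_*,q)\ge(c/\rho)^{n+1}$.
\item If $n>\rho+3$, then both $\DTV(p_*,q)$ and $N\DW(p_*,q)$ are at least $c^{\rho}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $p$ range over FBM densities with $N$ frequency terms, and $q$ over spline samplers of all orders with at most $K$ ancestors. As $\rho\to\infty$, uniformly in $N$,
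\[
\sup_p\inf_q\DTV(p,q)=\rho^{-(1+o(1))\rho}.
\]
The same holds for $N\DW$, and Algorithm~\ref{alg:main} attains both rates.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. Finally, we determine the best orders on the uniform grid.

\begin{theorem}\label{thm:grid}
Let $K>2N$.
\begin{enumerate}
\item For every FBM density, flux-limited DAAS satisfies
\[
\DTV\le\frac13\Bigl(\frac{2\pi N}K\Bigr)^3,\quad
\DW\le\frac2{3K}\Bigl(\frac{2\pi N}K\Bigr)^3 .
\]
\item Suppose that the kernel $w$ has bounded support, or that $w>0$ and $\log w(u)+\kappa u^2$ is convex for some $\kappa$. There are $c_w,\rho_w>0$ such that, whenever $K\ge\rho_wN$, some FBM density $p$ satisfies
\[
\DTV(p,q)\ge c_w\frac{N^3}{K^3},\quad \DW(p,q)\ge c_w\frac{N^3}{K^4}
\]
for every grid sampler $q$ with kernel $w$.
\end{enumerate}
\end{theorem}

Part 2 covers all B-splines and the normal, logistic and Cauchy kernels, with arbitrary weights. The proof is in Appendix~\ref{app:grid}.

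\section{Evaluation of the bounds}\label{sec:eval}

Table~\ref{tab:cost} lists the number of ancestors at which each bound guarantees a given accuracy. The entries are computed from the formulas and rounded up; we report no simulations. Six more digits cost a factor of $1000$ for DAAS, a factor of $100$ with flux limiting, and a factor below $2.5$ for Algorithm~\ref{alg:main} with $n=16$. The constant $120$ in \eqref{eq:tv} has not been optimized, and at low accuracy the grid samplers have the better guarantee.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Method and bound}&$\DTV\le10^{-6}$&$\DTV\le10^{-12}$\\
\midrule
DAAS, bound \eqref{eq:old}&$1.3\times10^6$&$1.3\times10^9$\\
DAAS, Proposition~\ref{prop:daas}&$1.6\times10^5$&$1.6\times10^8$\\
Flux-limited DAAS&$4.4\times10^4$&$4.4\times10^6$\\
Algorithm~\ref{alg:main}, $n=16$&$3.5\times10^4$&$8.1\times10^4$\\
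\bottomrule
\end{tabular}
\caption{Sufficient number of ancestors for $N=100$.}\label{tab:cost}
\end{table}

\section{Conclusion}

The zeros of a band-limited density determine how accurately a spline mixture can sample it. Spending $n$ knots on each root angle yields order $n$, and optimizing $n$ yields the rate $(N/K)^{(1+o(1))K/N}$, with the best possible constant in the exponent. On a uniform grid, the optimal orders are three in total variation and four in circular Wasserstein distance. Our lower bound for grids does not cover kernels that change shape with $K$, and we leave that case open.

\appendices

\section{Proof of Proposition~\ref{prop:daas}}\label{app:daas}
\begin{IEEEproof}
With kernel $w_1$, the density $q$ interpolates $p$ linearly. On a grid interval $[a,b]$ we have $q(x)-p(x)=\int_a^bG(x,t)p''(t)\,dt$, where the Green function $G\ge0$ satisfies $\int_a^b G(x,t)\,dx=(t-a)(b-t)/2\le h^2/8$. By \eqref{eq:bern}, $\DTV\le\theta^2/16=\pi^2N^2/(4K^2)$.

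Since $K>2N$, both $\sum_kp_*[k]e^{i\sigma x_k}$ and $\int p_*e^{i\sigma x}dx$ equal $-\frac12$. Hence, for any kernel,
\[
2\DTV\ge\int(q-p_*)\cos\sigma x\,dx=\frac12\int(1-\cos\theta u)\,w(u)\,du .
\]
Divided by $\theta^2$, the last integral is continuous and positive for $\theta\in(0,\pi]$. By Fatou's lemma, it stays bounded away from zero as $\theta\to0$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sign}}\label{app:sign}
\begin{IEEEproof}
Normalize $\max_{|z|\le R}|f|=1$ and put $\epsilon=2(13/R)^n$. It suffices to find a polynomial $P$ of degree less than $n$, with non-negative Bernstein coefficients, such that
\begin{equation}\label{eq:P}
|f-P|\le\epsilon\quad\text{on }|z|\le1 .
\end{equation}
Indeed, let $T$ be the Taylor polynomial of $f$. Then $T-P$ is that of $f-P$. By Parseval's identity and Cauchy--Schwarz, its monomial coefficients have $\ell^1$ norm at most $\sqrt n\,\epsilon$. With $z=2u-1$ and $u'=1-u$, the identity $z^k=(u-u')^k(u+u')^{n-1-k}$ shows that the Bernstein coefficients of $z^k$ lie in $[-1,1]$. Thus those of $T$ and $P$ differ by at most $\sqrt n\,\epsilon$.

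Write $f=Zg$, where $Z$ is the real monic polynomial whose roots are the zeros of $f$ in $|z|<6$, with multiplicity. Let $m=\deg Z$ and $G=(R-6)^{-m}$. The maximum principle gives $|g|\le G$ on $|z|\le R$. As $R\ge13$,
\begin{equation}\label{eq:Z}
G|Z(z)|\le\Bigl(\frac7{R-6}\Bigr)^m\le(13/R)^m\quad\text{for }|z|\le1 .
\end{equation}
If $m\ge n$, then $P=0$ satisfies \eqref{eq:P}. Otherwise, let $d=n-m$ and let $U$ be the Taylor polynomial of $g$ of degree $d-1$. By Cauchy's estimates,
\begin{equation}\label{eq:U}
|g-U|\le2GR^{-d}\quad\text{on }|z|\le1 .
\end{equation}

\emph{Case 1: $U$ has no zero in $|z|<1$.} Take $P=ZU$. Then \eqref{eq:P} follows from \eqref{eq:Z} and \eqref{eq:U}. The polynomial $P$ is real and equals $f(0)\prod_\alpha(1-\alpha z)$ with all $|\alpha|\le1$. A real factor is $(1-\alpha)u+(1+\alpha)u'$, and a conjugate pair of factors gives
\[
|1-\alpha|^2u^2+2(1-|\alpha|^2)uu'+|1+\alpha|^2u'^2 .
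\]
All these coefficients are non-negative. Multiplying by a power of $u+u'=1$ shows that the Bernstein coefficients of $P$ are non-negative.

\emph{Case 2: $U(z_0)=0$ for some $|z_0|<1$.} Then $g$ is small at $z_0$, and we show that it is small on the whole unit disc. The function $\phi=\log(G/|g|)$ is harmonic in $|z|<6$, and \eqref{eq:U} gives $\phi(z_0)\ge d\log R-\log2$. Let $\mu(r)=\min_{|z|\le r}\phi$ and $\tau=\log6/\log R\in(0,1)$. By Hadamard's three-circles theorem, $\mu$ is concave in $\log r$. Since $\mu(R)\ge0$,
\[
\mu(6)\ge(1-\tau)\mu(1).
\]
Harnack's inequality applies to $\phi-\mu(6)\ge0$ in $|z|<6$. Its values at two points of the closed unit disc differ by a factor of at most $(7/5)^2<2$. Therefore
\[
\phi(z_0)\le\mu(6)+2\bigl(\mu(1)-\mu(6)\bigr)\le(1+\tau)\mu(1).
\]
It follows that $\mu(1)\ge(1-\tau)\phi(z_0)\ge d\log(R/6)-\log2$. In other words, $|g|\le2G(6/R)^d$ on the unit disc. By \eqref{eq:Z}, $|f|\le\epsilon$ there, and $P=0$ satisfies \eqref{eq:P}.
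\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{IEEEproof}
The ancestors were counted in Step 1. By \eqref{eq:weights}, $p$ and $q$ give the same mass to each cell. The excess mass, which totals $\DTV$, can thus be transported within cells, over a distance of at most $2\ell$. This proves \eqref{eq:w}.

The bound \eqref{eq:tv} is trivial unless $\rho-n>120$, so assume this. Put $R=(\rho-n)/\pi-1$. Then $R\ge13$ and $(R+1)\ell=n/\sigma$. Define
\[
\Phi(x)=\sum_{k\ge0}\frac{|p^{(k)}(x)|}{k!}\Bigl(\frac n\sigma\Bigr)^k ,
\]
so that $\|\Phi\|_1\le e^n$ by \eqref{eq:bern}.

Fix a cell $I=[c-r,c+r]$, and let $f(z)=p(c+rz)$ and $F=\max_{|z|\le R}|f|$. The interior of $I$ contains no root angle, so Proposition~\ref{prop:sign} applies to $f$. For $x\in I$ and $|z|\le R$ we have $|c+rz-x|\le n/\sigma$. Expanding $p$ at $x$ gives $F\le\Phi(x)$.

On $I$, let $s$ be the polynomial with Bernstein coefficients $\beta^+_{I,j}$. The Taylor polynomial of $f$ is within $2R^{-n}F$ of $f$ on $[-1,1]$. The Bernstein basis functions are non-negative and sum to one, so discarding the negative coefficients changes it by at most $2\sqrt n(13/R)^nF$. Hence
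\[
|p(x)-s(x)|\le3\sqrt n\,(13/R)^n\,\Phi(x)
\]
on every cell. Since $13/R\le14/(R+1)$ and $14e\pi<120$, integration yields
\[
\|p-s\|_1\le3\sqrt n\,\bigl(120/(\rho-n)\bigr)^n .
\]
The basis functions have equal integrals, so on $I$ the density $q$ is the multiple of $s$ with mass $\int_Ip$. Consequently $\int_I|q-s|=|\int_I(p-s)|$, and $\|p-q\|_1\le2\|p-s\|_1$. This proves \eqref{eq:tv}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}}\label{app:lower}

Rescale by $u=Nx/2$. The circle now has length $N$, with at most $\rho$ knots per unit length on average. The target measure $\mu$ has density $f/N$, where $f(u)=1-\cos2\pi u$. Let $\nu$ be the law of the sampler, and put $\epsilon=\min(\DTV,N\DW)$. If $E^\delta$ is the $\delta$-neighborhood of a set $E$, with $0<\delta\le1$, then
\begin{equation}\label{eq:sets}
\nu(E)\le\mu(E^\delta)+\epsilon/\delta,\qquad\mu(E)\le\nu(E^\delta)+\epsilon/\delta .
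\end{equation}
For $\DTV$ this is immediate. For $\DW$ it is Markov's inequality for an optimal coupling. Also, $8u^2\le f(u)\le20u^2$ for $|u|\le\frac12$, so for $\eta\le1/18$,
\begin{equation}\label{eq:mass}
\int_{-\eta}^{2\eta}f\le60\eta^3,\qquad\int_\eta^{9\eta}f\ge1900\eta^3 .
\end{equation}

We use two properties of a B-spline $M$ with knots $t_0,\dots,t_n$. First, for $\psi\in C^n$, the integral $\int M\psi^{(n)}$ is $n!$ times the divided difference of $\psi$ at the knots~\cite{cs}. Second,
\begin{equation}\label{eq:hom}
M(y)\ge\Bigl(\frac{y-t_0}{x-t_0}\Bigr)^{n-1}M(x)\quad\text{for }t_0<y<x,
\end{equation}
and symmetrically at $t_n$. Indeed, $M(x)$ is proportional to the volume of the slice $\sum_i\lambda_it_i=x$ of the simplex. Contracting toward the vertex $\lambda_0=1$ maps this slice into the slice at $y$.

\subsection{Orders $n\le\rho+3$}
\begin{IEEEproof}
We construct a test function orthogonal to all the B-splines. Each period of $f$ contains an interval of length $1/3$ on which $f^{(n)}\ge1$. Split each of these $N$ intervals into $J=\lceil\rho/n\rceil$ pieces of length $L=1/(3J)$. Since $n\le4\rho$, we have $L\ge n/(15\rho)$. There are $NJ\ge K/n$ pieces, so at least half of them have at most $2n$ interior knots. On each such piece $[a,b]$, let $\psi$ be
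\[
(u-a)^{n+1}(b-u)^{n+1}\prod_{k:\,a<t_k<b}(u-t_k)^2,
\]
scaled to have maximum $1$. Put $\psi=0$ elsewhere on the circle. Then $\psi\in C^n$, and it vanishes at every knot to at least the multiplicity of that knot. Hence $\int\psi^{(n)}d\nu=0$.

The pieces of $\psi$ have degree at most $d=8n$. The Markov brothers' inequality~\cite{be} implies that a polynomial of degree at most $d$, bounded by $1$ on an interval of length $L$, has $k$-th derivative bounded there by $(2d^2/L)^k/k!$. With $k!\ge(k/e)^k$ and $C=1920e$, this gives
\[
\|\psi^{(k)}\|_\infty\le(C\rho)^k\quad\text{for }k=n,\,n+1 .
\]
With $k=1$, it shows that each nonzero piece has integral at least $L/(2d^2)$. Integrating by parts,
\[
\Bigl|\int\psi^{(n)}d(\mu-\nu)\Bigr|=\frac1N\int f^{(n)}\psi\ge\frac{JL}{4d^2}=\frac1{768n^2}.
\]
The left side is at most $2(C\rho)^n\DTV$, and also at most $(C\rho)^{n+1}N\DW$. Part 1 follows.
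\end{IEEEproof}

\subsection{Orders $\rho+3<n\le64\rho$}
\begin{IEEEproof}
Call an integer $z$ \emph{sparse} if $[z-\frac12,z+\frac12)$ contains at most $n-3$ knots. Every other such window contains more than $\rho+1$ knots. The fraction $\alpha$ of sparse integers is therefore at least $1/(\rho+1)\ge1/n$. We show that $\nu$ cannot rise as steeply as $\mu$ to the right of a sparse integer. Put $\eta=120^{-4}n^{-9}$ and
\[
E=\bigcup_{z\text{ sparse}}[z,z+10\eta],\qquad E'=\bigcup_{z\text{ sparse}}[z,z+\eta].
\]
Let $X=\sum_i\lambda_it_i$ follow one of the B-splines $M$, with its knots relabeled $t_0,\dots,t_n$.

If $z\ge t_0+20n\eta$, then \eqref{eq:hom} gives $M(y)\ge M(x)/2$ for $z\le y<x\le z+10\eta$. So $[z,z+10\eta]$ has at most $20$ times the probability of $[z,z+\eta]$.

At most one other sparse $z$ contributes to $\Pr(X\in E)$, and it satisfies $t_0-10\eta<z<t_0+20n\eta$. By sparsity, four of the knots are at least $z+\frac12\ge t_0+\frac14$. If $X\le z+10\eta$, then $X-t_0\le30n\eta$, so the four corresponding $\lambda_i$ are at most $120n\eta$. Their joint density is at most $n^4$. This event thus has probability at most $(120n^2\eta)^4=\eta^3/n\le\alpha\eta^3$.

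Averaging over the ancestors gives $\nu(E)\le20\nu(E')+\alpha\eta^3$. By \eqref{eq:sets} with $\delta=\eta$ and \eqref{eq:mass},
\[
1900\alpha\eta^3-\epsilon/\eta\le20(60\alpha\eta^3+\epsilon/\eta)+\alpha\eta^3 .
\]
Hence $\epsilon\ge\alpha\eta^4\ge120^{-16}(64\rho)^{-37}$, which is at least $c^\rho$ for a small absolute $c$.
\end{IEEEproof}

\subsection{Orders $n>64\rho$}
\begin{IEEEproof}
We may assume $\epsilon\le3/16$. Put $\Lambda=n/(8\rho)>8$, and let $U$ be the union of the B-spline supports of length at most $\Lambda$. Every point of $U^1$ has more than $n$ knots within distance $\Lambda+1$. Averaged over all points, this count is at most $2(\Lambda+1)\rho\le9n/32$. So $U^1$ covers at most $9/32$ of the circle. As $f\le2$, \eqref{eq:sets} gives $\nu(U)\le9/16+\epsilon\le3/4$. The B-splines with longer support therefore have total weight at least $1/4$.

Let $M$ be one of them. By symmetry, suppose that the right half $H$ of its support has probability at least $\frac12$. For $x\in H$ and $y\in[x-1,x]$, \eqref{eq:hom} gives
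\[
M(y)\ge(1-2/\Lambda)^nM(x)\ge e^{-32\rho}M(x).
\]
Let $E=\mathbb Z+[0,\eta]$, where $\eta^2=e^{-32\rho}/1000$. By Fubini's theorem,
\[
\int_EM\ge\int_H\int_{E\cap[x-1,x]}M(y)\,dy\,dx\ge\tfrac12\eta e^{-32\rho}=500\eta^3 .
\]
Thus $125\eta^3\le\nu(E)\le60\eta^3+\epsilon/\eta$, and $\epsilon\ge\eta^4\ge c^\rho$. This completes part 2.
\end{IEEEproof}

\subsection{The optimal rate}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
Theorem~\ref{thm:lower} gives $\epsilon\ge(c/\rho)^{\rho+4}$ for every order. Conversely, Theorem~\ref{thm:upper} with $n=\lfloor\rho-\rho/\log\rho\rfloor$ gives
\[
\DTV\le3\sqrt\rho\,\Bigl(\frac{120\log\rho}\rho\Bigr)^n=e^{-\rho\log\rho+\bigO(\rho\log\log\rho)},
\]
and $N\DW\le2\DTV\log\rho$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\subsection{Upper bounds}
\begin{IEEEproof}
Write $y_k=p[k]$ and $\delta_k=y_{k+1}-2y_k+y_{k-1}$. Let $M_k$ be the conditional density of ancestor $k$. Without limiting, \eqref{eq:flux} would give the signed function $s=\sum_k(y_k-\delta_k/6)M_k$. We bound $q-s$ and $s-p$ separately.

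\emph{The limiter.} We have $q-s=\sum_ke_k(M_k-M_{k+1})$, where $e_k=\Gamma(y_k,y_{k+1})-(y_k-y_{k+1})/6$. By the definition of $\Gamma$,
\[
6|e_k|=(y_{k+1}-4y_k)^++(y_k-4y_{k+1})^+ .
\]
If $y_{k+1}>4y_k$, then $\delta_k>0$. Consider a maximal run of consecutive indices with $\delta_k>0$, and let $k_1<\dots<k_m$ be its indices with $y_{k+1}>4y_k$. The differences $y_{k+1}-y_k$ increase along the run, so they are positive from $k_1$ onward. By telescoping, $\sum_{i<m}(y_{k_i+1}-4y_{k_i})\le y_{k_m}$. Hence
\[
\sum_{i\le m}(y_{k_i+1}-4y_{k_i})\le y_{k_m+1}-3y_{k_m}\le\delta_{k_m}.
\]
As $\sum_k\delta_k=0$, every run is flanked by indices with $\delta_k\le0$. The maxima of $\delta$ over the runs therefore sum to at most $\frac12\sum_k|\delta_{k+1}-\delta_k|$. Adding the mirrored estimate,
\[
6\sum_k|e_k|\le\sum_k|\delta_{k+1}-\delta_k|\le h^3\|p'''\|_1\le\theta^3 .
\]
For the middle step, note that $\delta_{k+1}-\delta_k$ is $h^4$ times the integral of $p'''$ against $M(\cdot\mid x_{k-1},\dots,x_{k+2})$, and that these B-splines sum to $1/h$. Since $\|M_k-M_{k+1}\|_1\le2$ and $\|M_k-M_{k+1}\|_W\le h$,
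\begin{equation}\label{eq:lim}
\|q-s\|_1\le\theta^3/3,\qquad\|q-s\|_W\le h\theta^3/6 .
\end{equation}

\emph{The linear part.} Let $\chi(u)=\frac43w_3(u)-\frac16w_3(u-1)-\frac16w_3(u+1)$ and $\chi_h=\chi(\cdot/h)/h$, so that $s=\sum_ky_k\chi_h(\cdot-x_k)$. The Fourier transform of $\chi$ is
\[
\hat\chi(\omega)=\frac{4-\cos\omega}3\Bigl(\frac{2\sin(\omega/2)}\omega\Bigr)^4 .
\]
If $p=\sum_{|j|\le N}\hat p_je^{\pi ijx}$, Poisson summation gives $s=\chi_h*p+\sum_{l\ne0}s_l$, where
\[
s_l(x)=e^{\pi ilK(x+1)}\sum_{|j|\le N}\hat\chi(2\pi l+\pi hj)\,\hat p_je^{\pi ijx}.
\]
The second and fourth moments of $w_3$ are $1/3$ and $3/10$. So $\chi$ has integral one, vanishing moments of orders one to three, and $\int u^4|\chi|\le3/2$. Taylor's formula, applied to $p$ and to a primitive of $p-\frac12$, gives
\[
\|\chi_h*p-p\|_1\le\theta^4/16,\qquad\|\chi_h*p-p\|_W\le h\theta^3/16 .
\]
Now regard functions of $\omega=\pi hj$ as multipliers on trigonometric polynomials of degree at most $N$, with the $L^1$ norm. By Bernstein's inequality, $\omega$ and $2\sin(\omega/2)$ have norm at most $\theta<\pi$. The multiplier $(4-\cos\omega)/3$ has norm at most $5/3$. A geometric series bounds the norm of $(2\pi l+\omega)^{-1}$ by $1/(\pi(2|l|-1))$. Thus
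\[
\sum_{l\ne0}\|s_l\|_1\le\frac{10\,\theta^4}{3\pi^4}\sum_{l\ge1}(2l-1)^{-4}=\frac{5\theta^4}{144}.
\]
Taking a primitive of $s_l$ adds the multiplier $h/(i(2\pi l+\omega))$, of norm at most $h/\pi\le h/\theta$. Altogether, $\|s-p\|_1\le\theta^4/10$ and $\|s-p\|_W\le h\theta^3/10$. With \eqref{eq:lim},
\[
\DTV\le\frac{\theta^3}6+\frac{\theta^4}{20}\le\frac{\theta^3}3,\qquad\DW\le\frac{h\theta^3}3 .
\]
\end{IEEEproof}

\subsection{Lower bounds}
\begin{IEEEproof}
For $\phi\in L^1[0,1]$, let $\|\phi\|_*$ be the least $L^1[0,1]$ norm of a primitive of $\phi$. This is a norm, and $\|\phi\|_*\le\|\phi\|_1$. Let $\mathcal C$ be the cone of functions $\sum_{k\in\mathbb Z}\gamma_kw(u-k)$ on $[0,1]$ with bounded $\gamma_k\ge0$. Let $d(a)$ be the $\|\cdot\|_*$-distance from $(u-a)^2$ to $\mathcal C$. We claim that $d(a)>0$ for all but finitely many $a\in(0,1)$.

If $w$ has bounded support, then $\mathcal C$ is finitely generated and hence closed. Suppose that $(u-a)^2$ and $(u-b)^2$ are combinations of the same set of generators, with positive coefficients. Then $(u-b)^2\le C(u-a)^2$ almost everywhere for some $C$, which forces $a=b$. There are finitely many sets of generators, so the claim holds.

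In the second case, $\Psi=e^{\kappa u^2}\phi$ is log-convex, and so convex, for every nonzero $\phi\in\mathcal C$. Convergence in $\|\cdot\|_*$ implies convergence as distributions, which for convex functions implies pointwise convergence on $(0,1)$. The inequality $\Psi(\frac{a+b}2)^2\le\Psi(a)\Psi(b)$ therefore passes to limits. It fails for $e^{\kappa u^2}(u-a)^2$ when $b\ne a$, and the claim holds again.

Thus $d_0=\int_0^1d(a)\,da>0$. Consider the FBM density $p(x)=p_*(x-\xi)$. Its $N$ zeros lie in distinct grid intervals, at relative positions $a_1,\dots,a_N\in[0,1)$. Averaging over $\xi\in[0,h]$, we can choose $\xi$ with $\sum_jd(a_j)\ge Nd_0$. Rescale the $j$-th of these intervals to $[0,1]$. There $q\in\mathcal C$, while $p=\sin^2(\theta(u-a_j)/2)$ is within $\theta^4/48$ of $\theta^2(u-a_j)^2/4$. If $\theta^2\le6d_0$, the local distances $\|p-q\|_*$ sum to at least $N\theta^2d_0/8$. Undoing the rescaling,
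\[
2\DTV\ge hN\theta^2d_0/8,\qquad\DW\ge h^2N\theta^2d_0/8 .
\]
Substituting $h=2/K$ and $\theta=2\pi N/K$ proves part 2.
\end{IEEEproof}

\end{document}
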